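# Depth Multiplies Heads in Softmax Attention for In-Context Learning: Capacity, Separation, and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Wang and Yang (2024) showed that, within the weight classes they study, one softmax attention layer needs about one head per task to solve $I$ linear regression tasks in context. We determine how far depth improves this. For an attention-only network with $H_t$ heads in layer $t$, put $K=\prod_t(H_t+1)-1$. We construct networks that serve $K$ tasks at once. A lower bound valid for all weights and widths shows that $K$ cannot be replaced by any larger number at short contexts. With one head per layer, first-order Bayes optimality at short contexts takes exactly $\lceil\log_2(I+1)\rceil$ layers, and exactly $I$ layers if attention scores ignore the labels. At long contexts softmax gains a second exponential: $O(\log\log I)$ single-head layers attain the Bayes risk to first order. Linear attention and label-free softmax attention both need $\Theta(\log I)$ layers.

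## 1 Introduction

A transformer can fit a regression model to the examples in its prompt without changing its weights. This is a basic instance of in-context learning (ICL). Chen et al. (2024), hereafter CSWY, used a multi-task version of it to measure what attention heads contribute. A prompt holds $L$ examples in dimension $d$. The coordinates are split into $I$ blocks, and each block has its own label.

For homogeneous tasks and $L/d\to r$, their loss formulas lie on one curve,
$$
\ell(k)=\frac{\lambda}{1+(k\wedge I)\,r/\phi},\qquad \phi=1+\mathrm{SNR}^{-1},\tag{1.1}
$$
where $\lambda$ is the loss of predicting zero. The best single head attains $\ell(1/e)$. Gradient flow with $I$ heads attains $\ell(I/e)$. A layer with $H$ equiangular heads, $2\le H\le I+1$, cannot beat $\ell(H-1)$. Thus $k$ measures how many tasks are served at once, and it grows linearly with the number of heads.

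These results concern one layer whose scores do not depend on the labels, and CSWY leave multi-layer models open. We ask three questions.

**(a)** How many heads is a layer worth?

**(b)** Is it harmless to keep the labels out of the scores?

**(c)** Does softmax offer anything that linear attention does not?

**Main Contributions.**

1. We construct networks with loss $\ell(K)$, where $K=\prod_t(H_t+1)-1$ (Theorem 3.2). So $T$ single-head layers reach the CSWY lower bound for $2^T$ heads.
2. We prove a lower bound at every depth, with no restriction on weights, width or precision (Theorem 3.1). It matches $\ell(K)$ to first order as $r\to0$. At fixed SNR, it shows that the context length needed to halve the loss is $\Theta(d/(K\wedge I))$.
3. For label-free scores, both results hold with $\sum_tH_t$ in place of $K$. The restriction therefore has an exponential cost in depth.
4. As $r\to\infty$, single-head softmax networks of depth $O(\log\log I)$ attain the Bayes risk (Theorem 4.1). Linear attention and label-free scores need depth $\Theta(\log I)$ (Theorem 4.2).

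### 1.1 Our Approach: Counting Paths and Grouping Tokens

**Theorem 1.1 (Depth of single-head networks, informal).** *For $I\ge2$ tasks, the least depth at which a network with one head per layer is Bayes optimal to first order is as follows.*

| Attention | Short contexts ($r\to0$) | Long contexts ($r\to\infty$) |
|---|---|---|
| Softmax, label-free | $I$ | $\log_2I+O(1)$ |
| Linear | $\lceil\log_2(I+1)\rceil$ | $\Theta(\log I)$ |
| Softmax | $\lceil\log_2(I+1)\rceil$ | at most $2\log_2\log_2I+O(1)$ |

A *path* selects at most one head from each layer, and there are $K$ nonempty paths. We show that each path lets the network read about $L$ directions of the query. These directions can be fixed before the labels are seen, which gives the lower bound. Conversely, we make every path act as a separate head.

At long contexts softmax can split the prompt into groups, each of which stores its own $d\times d$ matrix. One head then performs a different matrix product for every group. This squares the number of available task projections in each layer.

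**Organization of the paper.** Section 2 gives the setting. Sections 3 and 4 treat short and long contexts. Section 5 extends the lower bound. The proofs are in the appendices.

### 1.2 Related Work

The closest works are CSWY and He et al. (2025). The latter show that several heads in one layer approximate a debiased gradient step, and they observe tasks superposed across heads. Cui et al. (2024) compare one head with several on a single task. We know of no earlier bound for multi-layer networks on the CSWY problem.

The path expansion and the notion of a virtual head are due to Elhage et al. (2021); see also Dong et al. (2021). Our contribution is that the number of paths is exactly a statistical capacity. Liu et al. (2021) found empirically that deep single-head models can match multi-head ones. Logarithmic-depth doubling constructions for discrete tasks appear in Sanford et al. (2024) and Rajaraman et al. (2024).

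Yu et al. (2025) conjecture that, for retrieval tasks in a different architecture, the total number of heads must reach the number of retrieved features. In our problem such an additive rule holds at short contexts for label-free scores and fails in general. The multi-layer lower bounds of Chen, Peng and Wu (2024) restrict width and precision. Those of Gatmiry et al. (2024) come from ill-conditioned covariates.

We borrow two devices. One is linearizing softmax with small scores. The other is whitening the covariates by a Newton-type step. Both appear in von Oswald et al. (2023) and Giannou et al. (2023).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{Id}$ for an identity matrix, and $a\wedge b=\min(a,b)$.

### 2.1 Multi-Layer Softmax Attention Model

A prompt consists of $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$, $Y=[y_1,\dots,y_L]\in\mathbb R^{I\times L}$ and a query $q\in\mathbb R^d$. It is embedded, at arbitrary width, by
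$$
z_l^0=E_Xx_l+E_Yy_l+c_0,\qquad z_q^0=E_Xq+c_0 .
$$
Let $Z^t=[z_1^t,\dots,z_L^t]$. Layer $t\in[T]$ has $H_t\ge1$ heads and updates every token, including the query, by
$$
z^t=z^{t-1}+\sum_{h\text{ in layer }t}U_hZ^{t-1}\operatorname{softmax}\big((Z^{t-1})^\top W_hz^{t-1}\big).\tag{2.1}
$$
The prediction is $\hat y=E_{\rm out}z_q^T$. As in CSWY, only context tokens serve as keys, and $T=1$ contains their model.

*Linear attention* replaces $\operatorname{softmax}(s)$ by $s/L$. A softmax network is *label-free* if none of its attention probabilities depends on $Y$. This extends the condition $W_Y=0$ of CSWY. We set
$$
K=\prod_{t=1}^T(H_t+1)-1,\qquad N=\sum_{t=1}^TH_t .
$$

### 2.2 In-Context Learning of Multi-Task Linear Regression

**Assumption 2.1.** The $d$ coordinates form $I\ge2$ blocks of size $d/I$, with coordinate projections $P_1,\dots,P_I$. The columns of $G\in\mathbb R^{d\times I}$ are $g_i\sim\mathcal N(0,\lambda P_i/d)$. The entries of $X$ and $q$ are standard Gaussian. The labels are $Y=G^\top X+\varepsilon$, where $\varepsilon$ has $\mathcal N(0,\sigma^2)$ entries. The vectors $g_i$ and the entries of $X,q,\varepsilon$ are mutually independent. We let $d\to\infty$ and $L/d\to r\in(0,\infty)$, with $I$, $\lambda>0$, $\sigma>0$ and the head counts fixed.

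This is the setting of the CSWY multi-head lower bound, with their fixed rotations absorbed into the weights. It holds throughout, and $\phi=1+I\sigma^2/\lambda$.

The loss is $\mathcal L=\mathbb E\|\hat y-G^\top q\|^2$. Its infimum over all widths and weights at a given $d$ is $\mathcal L^\star$ for softmax networks, $\mathcal L^\star_{\rm lf}$ for label-free ones, and $\mathcal L^\star_{\rm lin}$ for linear attention.

The limiting Bayes risk is $\lambda(1-Ir/\phi)+o(r)$ as $r\to0$, and $(1+o(1))\sigma^2/r$ as $r\to\infty$ (Appendix B). A class is *Bayes optimal to first order* at either end if the limit superior of its optimal loss has the corresponding expansion.

## 3 Capacity of Deep Attention at Short Contexts

### 3.1 A Lower Bound for Arbitrary Weights

**Theorem 3.1.** *Let $\phi_r=1+(\phi-1)/(1+\sqrt{Ir})^2$. For every $T\ge1$ and every $r$,*
$$
\liminf_{d\to\infty}\mathcal L^\star\ \ge\ \lambda\Big(1-\frac{(K\wedge I)\,r}{\phi_r}\Big).
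$$
*The same bound holds for $\mathcal L^\star_{\rm lin}$. It holds for $\mathcal L^\star_{\rm lf}$ with $N$ in place of $K$.*

### 3.2 Every Path Can Act as a Head

**Theorem 3.2.** *For every $T\ge2$ and every $r$,*
$$
\limsup_{d\to\infty}\mathcal L^\star\le\ell(K),\qquad
\limsup_{d\to\infty}\mathcal L^\star_{\rm lin}\le\ell(K),\qquad
\limsup_{d\to\infty}\mathcal L^\star_{\rm lf}\le\ell(N).
$$

The proofs are in Appendices B and C. Since $\phi_r\ge1$, and $\phi_r=\phi+O(\sqrt r)$ as $r\to0$, the two theorems give the following.

**Corollary 3.3.** *Let $T\ge2$.*

*(i) As $r\to0$, the lower and upper limits of $\mathcal L^\star$ both equal $\lambda\big(1-(K\wedge I)r/\phi\big)+O(r^{3/2})$.*

*(ii) For $\epsilon\in(0,1)$, let $r_\epsilon$ be the infimum of the $r$ for which $\limsup_d\mathcal L^\star\le\epsilon\lambda$. Then*
$$
\frac{1-\epsilon}{K\wedge I}\ \le\ r_\epsilon\ \le\ \frac\phi\epsilon\cdot\frac{1-\epsilon}{K\wedge I}.
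$$
*Both statements hold for linear attention, and for label-free networks with $N$ in place of $K$.*

**Each Layer Doubles the Heads.** Suppose $4\le2^T\le I$. Then $T$ single-head layers reach the CSWY bound $\ell(H-1)$ for $H=2^T$ at every $r$. At small $r$ they cannot reach it for $H=2^T+1$. Also, because $3>8/e$, two single-head layers beat the eight-head model that gradient flow finds for eight tasks.

**Labels Must Enter the Scores.** With label-free scores, only the total number of heads matters in Corollary 3.3. Part (i) gives the short-context column of Theorem 1.1.

## 4 Softmax Gains a Second Exponential at Long Contexts

One might expect $K$ to govern the loss at every context length. The next theorem shows that it does not.

**Theorem 4.1.** *Let $T=2\lceil\log_2\log_2(I+1)\rceil+9$, with one head per layer. As $r\to\infty$,*
$$
\limsup_{d\to\infty}\mathcal L^\star\le\frac{\sigma^2}{r}+O(r^{-3/2}).\tag{4.1}
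$$

This network has only $K=O(\log^2I)$ paths. It uses no positional encoding and no feed-forward block. Both the softmax nonlinearity and label-dependent scores are needed.

**Theorem 4.2.** *(i) For every architecture and every $r$,*
$$
\liminf_{d\to\infty}\mathcal L^\star_{\rm lf}\ge\frac{\lambda}{1+Kr/(\phi-1)},\qquad
\liminf_{d\to\infty}\mathcal L^\star_{\rm lin}\ge\frac{\lambda}{1+K'r/(\phi-1)},
$$
*where $K'=\frac12\prod_t(6H_t+3)$.*

*(ii) With one head per layer and $T=\lceil\log_2(I+1)\rceil+2$, both classes satisfy (4.1).*

The constructions are in Appendix D and the lower bounds in Appendix E.

**An Exponential Depth Separation.** As $r\to\infty$, the bounds in (i) are $I/K$ and $I/K'$ times the Bayes risk. First-order optimality with one head per layer therefore requires $2^T\ge I+1$ for label-free scores and $9^T\ge2I$ for linear attention. This completes Theorem 1.1. CSWY note that their optimal softmax head behaves like linear attention when $L\gg d$. For deep networks, the two classes are exponentially separated in that same regime.

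## 5 Extensions

The bound with $K$ in Theorem 3.1 only counts dimensions, so it survives several changes to the model.

**Other attention rules.** The proof never uses how the context tokens choose their attention weights, so it allows causal masking. It also allows the query to turn its score vector into weights by any measurable rule.

**Positional encodings and feed-forward blocks.** Additive positional encodings enlarge the space $\mathcal S$ of Appendix B by at most $L$ dimensions, so the bound holds with $2K$. A residual feed-forward block with $w$ hidden units reads and writes at most $w$ fixed directions. Such blocks enlarge the space $\mathcal V$ of Appendix B by $O(w)$ dimensions, so the bound is unchanged when $w=o(d)$.

## 6 Conclusion and Future Work

At short contexts, the capacity of an attention network with at least two layers is its number of paths. With label-free scores it is its number of heads. At long contexts, softmax capacity grows at least doubly exponentially with depth.

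We have no lower bound matching Theorem 4.1, and we have not determined the exact loss at intermediate $r$. Our constructions use large weights, and we do not claim that training finds them.

## A Additional Notation and Standard Facts

A path $\pi=(h_1,\dots,h_j)$ lists heads from strictly increasing layers, and $|\pi|=j$. We write $\pi<h$ if $\pi$, possibly empty, uses only layers before that of $h$. Juxtaposition denotes concatenation. The pairs $(\pi,h)$ with $\pi<h$ correspond to the $K$ nonempty paths $\pi h$.

A *register* is a block of coordinates of the token state. Its value is $v(l)$ at context token $l$ and $v(z)$ at a general token.

Constants in $O(\cdot)$ may depend on $I,\lambda,\sigma$ and the head counts. In Appendix C they may depend on $r$ but not on $\delta$. In Appendix D they do not depend on $r$. The symbol $o(1)$ refers to $d\to\infty$ with everything else fixed. Matrix errors are measured in operator norm.

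An event is *overwhelming* if its complement has probability smaller than every negative power of $d$. Suppose a predictor is bounded by a fixed polynomial in $\|X\|,\|Y\|,\|q\|$. By Cauchy–Schwarz, the complement of an overwhelming event contributes $o(1)$ to its loss. All the limiting predictors constructed below have such a bound.

**Fact A.1** (Davidson and Szarek, 2001). For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$.

**Fact A.2** (a case of Horn, 1954). For each integer $1\le k\le I$, some orthogonal projection of $\mathbb R^I$ has rank $k$ and all diagonal entries equal to $k/I$.

## B Proof of Theorem 3.1

**Step 1: the network reads few directions of the query.** Let $A_h\in\mathbb R^{L\times L}$ be the attention matrix of head $h$ on the context. Unrolling (2.1) gives
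$$
Z^t=\sum_{\pi\text{ in layers }\le t}U_\pi Z^0A_\pi,\qquad U_\pi=U_{h_j}\cdots U_{h_1},\quad A_\pi=A_{h_1}\cdots A_{h_j}.\tag{B.1}
$$
The columns of $Z^0$ lie in $\mathcal S=\operatorname{range}(E_XX)+\operatorname{range}(E_Y)+\mathbb Rc_0$. Define
$$
\mathcal V=\operatorname{range}(E_X^\top E_{\rm out}^\top)+\sum_h\sum_{\pi<h}E_X^\top W_h^\top U_\pi\mathcal S\ \subseteq\mathbb R^d .
$$
This space depends on $X$ alone, and $\dim\mathcal V\le K(L+I+1)+I$. Let $\Pi$ be the orthogonal projection onto it.

Write $z_q^t=E_Xq+\Delta_t$. We claim that $\Delta_t$ is a function of $(X,Y,\Pi q)$. This holds for $\Delta_0=c_0$. The query's score vector at a head $h$ of layer $t$ is
$$
(E_X^\top W_h^\top Z^{t-1})^\top q+(Z^{t-1})^\top W_h\Delta_{t-1}.
$$
By (B.1), the columns of $E_X^\top W_h^\top Z^{t-1}$ lie in $\mathcal V$, so $q$ may be replaced by $\Pi q$. The claim follows by induction. Hence $\hat y$ is a function of $(X,Y,\Pi q)$.

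In a label-free network, the attention probabilities equal those obtained with $Y=0$. Let $Z_\circ^t$ be the context states on the input $(X,0)$, and replace the double sum in $\mathcal V$ by $\sum_h\operatorname{range}(E_X^\top W_h^\top Z_\circ^{t(h)-1})$, where $t(h)$ is the layer of $h$. The same induction shows that all attention probabilities are functions of $(X,\Pi q)$. So $\hat y$ is again a function of $(X,Y,\Pi q)$, now with $\dim\mathcal V\le NL+I$.

**Step 2: few directions explain little variance.** Let $\bar G=\mathbb E[G\mid X,Y]$. Since $q$ is independent of $(X,Y,G)$,
$$
\mathbb E[G^\top q\mid X,Y,\Pi q]=\bar G^\top\Pi q .
$$
Because $\Pi$ depends only on $X$,
$$
\mathcal L\ge\lambda-\mathbb E\|\Pi\bar G\|_F^2=\lambda-\mathbb E\operatorname{tr}(\Pi\Sigma),\qquad\Sigma=\mathbb E[\bar G\bar G^\top\mid X].
$$
Let $X_i$ be block $i$ of $X$. Gaussian conditioning gives
$$
\Sigma=\frac\lambda d\bigoplus_{i=1}^IX_iX_i^\top\Big(X_iX_i^\top+\frac dI(\phi-1)\mathrm{Id}\Big)^{-1}.
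$$
The rank of $\Sigma$ is at most $IL$. Fact A.1 gives $\mathbb E\|\Sigma\|\le(1+o(1))\lambda/(d\phi_r)$. The theorem follows from $\operatorname{tr}(\Pi\Sigma)\le(\dim\mathcal V\wedge IL)\|\Sigma\|$. Nothing above is specific to softmax, so linear attention is covered too. ∎

The Bayes risk is $\lambda-\mathbb E\operatorname{tr}\Sigma$. The nonzero eigenvalues of $X_iX_i^\top$ lie asymptotically between $(d/I)(1\pm\sqrt{Ir})^2$. This gives the two expansions in Section 2.2.

## C Proof of Theorem 3.2

Let $J=\mathrm{Id}-\mathbf 1\mathbf 1^\top/L$, and let $C=XJY^\top/L$ have columns $c_1,\dots,c_I$.

**Step 1: the target predictor.** Put $k=K\wedge I$ and take a projection $\Pi$ from Fact A.2. Consider
$$
\hat y_i^{\circ}=\eta\sum_j\Pi_{ij}\,c_i^\top P_jq .
$$
Centering is equivalent in law to discarding one example. So, given $G$, the vector $c_i$ has mean $(1-1/L)g_i$ and covariance
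$$
\frac{L-1}{L^2}\Big((\|g_i\|^2+\sigma^2)\mathrm{Id}+g_ig_i^\top\Big).
$$
We have $\sum_j\Pi_{ij}^2=\Pi_{ii}=k/I$ and $\mathbb E\|g_i\|^2+\sigma^2=\lambda\phi/I$. With $u=\eta k/I$, the loss is therefore
$$
\lambda\Big[(1-u)^2+\frac{u^2\phi}{kr}\Big]+o(1).
$$
The best $\eta$ gives $\ell(K)+o(1)$.

Write $\Pi=\sum_\pi f_\pi f_\pi^\top$ with one vector, possibly zero, for each nonempty path. Put $V_\pi=\operatorname{diag}(f_\pi)$ and $\Omega_\pi=\sum_jf_\pi(j)P_j$. Then
$$
\hat y^\circ=\eta\sum_{\pi\ne\emptyset}V_\pi C^\top\Omega_\pi q .\tag{C.1}
$$

**Step 2: the network.** Let $\nu^2=\lambda\phi/I$. Every token stores the following registers.

- For each path $\pi$ it stores a *tag* $\xi_\pi\in\mathbb R^I$. We take $\xi_\emptyset=y/\nu$, and the other tags are disjoint $I$-tuples of coordinates of $x$. The stack of all tags is $\xi$.
- For each path it stores $R_\pi\in\mathbb R^d$. We take $R_\emptyset=x$, and the others start at zero.
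- It stores $\mathsf{out},\mathsf{tmp}\in\mathbb R^I$, both starting at zero.

The tags and $x$ are never modified. Fix $\delta\in(0,1)$ and put $\alpha_\pi=\delta^{2T-|\pi|}$. Head $h$ uses the score $\beta s_h$, where $\beta>0$ and
$$
s_h(l,z)=\sum_{\pi<h}\Big[\xi_\pi(l)^\top\xi_{\pi h}(z)+\alpha_\pi R_\pi(l)^\top\Omega_{\pi h}\,x(z)\Big].\tag{C.2}
$$
For each $\pi<h$, it writes the value $R_\pi(l)/\beta$ into $R_{\pi h}$. It also writes the value $\Gamma_h\xi(l)/\beta$ into $\mathsf{out}$, where
$$
\Gamma_h\xi=\eta\nu\sum_{\pi<h}\alpha_\pi^{-1}V_{\pi h}\xi_\pi,\qquad\Gamma=\sum_h\Gamma_h .
$$
In addition, one head $h_0$ of layer 1 writes $\Gamma\xi(l)/\beta$ into $\mathsf{tmp}$, and one head of layer $T\ge2$ writes $-\mathsf{tmp}(l)$ into $\mathsf{out}$.

**Step 3: the limit $\beta\to0$ at fixed $d$.** We have
$$
\beta^{-1}\big(\operatorname{softmax}(\beta s)-\mathbf 1/L\big)\to Js/L,
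$$
and the left side has norm at most $\|Js\|$.

Adding the same vector to $R_\pi$ at every token changes no attention probability, because for $\pi\neq\emptyset$ this register enters (C.2) only as a key. It also shifts each $R_{\pi h}$ by the same vector at every token. So only the centered registers matter.

Let $\Xi_\pi$ and $\Xi$ be the context matrices of the tags, multiplied on the right by $J$. By induction, the centered context matrices of the $R_\pi$ converge to $\mathbf R_\emptyset=XJ$ and
$$
\mathbf R_{\pi h}=\mathbf R_\pi\Big(B_h+\frac1L\sum_{\tau<h}\alpha_\tau\mathbf R_\tau^\top\Omega_{\tau h}XJ\Big),\qquad B_h=\frac1L\sum_{\tau<h}\Xi_\tau^\top\Xi_{\tau h}.\tag{C.3}
$$
Both $\mathsf{out}$ and $\mathsf{tmp}$ receive the divergent term $\Gamma\bar\xi/\beta$, where a bar denotes the context mean. The last layer cancels it exactly. The query's $\mathsf{out}$ register therefore tends to
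$$
\frac1L\sum_h\Gamma_h\Xi\,s_h(\cdot,q)-\frac1L\Gamma\Xi\big(\Xi_\emptyset^\top\bar\xi_{h_0}+\alpha_\emptyset JX^\top\Omega_{h_0}\bar x\big).\tag{C.4}
$$
Uniformly in $\beta$, the centered registers and the final $\mathsf{out}$ are bounded by polynomials in the norms of the data. So the convergence holds in mean square.

The last term of (C.4) has the form $M\bar x$, where $M$ is a function of $(XJ,YJ)$ whose Frobenius norm is bounded in mean square for fixed $\delta$. The vector $\bar x\sim\mathcal N(0,\mathrm{Id}/L)$ is independent of $M$. Hence this term is $o(1)$ in mean square.

**Step 4: the paths decouple.** On an overwhelming event, $\|X\|,\|Y\|=O(\sqrt L)$ and $\Xi\Xi^\top/L=\mathrm{Id}+o(1)$. Indeed, given $G$, the tags are boundedly many Gaussian variables with covariance $\mathrm{Id}+o(1)$.

On this event, $B_h\Xi_{\pi'}^\top$ equals $\Xi_\tau^\top$ if $\pi'=\tau h$ and is zero otherwise, up to an error $o(\sqrt L)$. Every $\alpha_\tau$ in (C.3) is at most $\delta^{T+1}$. By induction, for $\pi=(h_1,\dots,h_j)$,
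$$
\mathbf R_\pi=XJB_{h_1}\cdots B_{h_j}+O(\delta^{T+1}\sqrt L).
$$
Consequently,
$$
\frac1L\mathbf R_\pi\Xi_{\pi'}^\top=O(\delta^{T+1})+o(1)+\begin{cases}X\Xi_\tau^\top/L&\text{if }\pi'=\tau\pi\text{ for some path }\tau,\\0&\text{otherwise.}\end{cases}\tag{C.5}
$$

Substitute (C.2) into the first sum of (C.4). The tag part of the scores contributes
$$
\eta\nu\sum_h\sum_{\pi<h}\alpha_\pi^{-1}V_{\pi h}\xi_{\pi h}(q),
$$
up to an $o(1)$ matrix applied to $q$. This is a fixed linear function of the query's tags, and we let $E_{\rm out}$ subtract it from $\mathsf{out}$. The other part contributes
$$
\eta\nu\sum_h\sum_{\pi,\pi'<h}\delta^{|\pi'|-|\pi|}\,V_{\pi'h}\Big(\frac1L\mathbf R_\pi\Xi_{\pi'}^\top\Big)^\top\Omega_{\pi h}\,q .
$$
The main terms of (C.5) with $\pi'=\pi$ give exactly (C.1), since $X\Xi_\emptyset^\top/L=C/\nu$. The other main terms have $|\pi'|>|\pi|$, so their coefficient matrices are $O(\delta)$. The errors in (C.5) are multiplied by at most $\delta^{1-T}$.

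Up to the term removed in Step 3, the prediction is thus $\hat y^\circ+M'q$, where $M'$ has $I$ rows and $\|M'\|=O(\delta)+o(1)$. Hence $\limsup_d\mathcal L^\star\le\ell(K)+O(\delta)$, and $\delta$ is arbitrary.

**Step 5: the other two classes.** For linear attention, take $\beta=1$, omit $\mathsf{tmp}$, and replace $J$ by $\mathrm{Id}$ throughout.

For label-free networks, take $k=N\wedge I$ and use one vector $f_h$ per head. Keep only $\pi=\emptyset$, and delete the tag term from (C.2). The scores then involve only covariates, and Step 3 yields (C.1) directly. ∎

## D Constructions for Long Contexts

### D.1 What One Head Can Do

Fix $d$ and $L$. Call a list of registers *available at depth $t$* if it is a limit, in every finite moment, of linear images of layer-$t$ states of single-head networks. If a prediction is available at depth $T$, its loss is an upper bound on $\mathcal L^\star$. The registers $x$, $y$ and $1$ are available at depth zero.

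**Lemma D.1.** *Let a list be available at depth $t$. Let $v,\kappa,u$ be linear functions of it. Let $\omega(l,z)$ be a bilinear score, and let $\mathcal M(z)\subseteq[L]$ be its set of maximizers. Any one of the following can be appended at depth $t+1$.*

- **Soft:** *the average of $v(l)$ over $\mathcal M(z)$ with weights proportional to $\exp(\kappa(l)^\top u(z))$.*
- **Avg:** *the uniform average of $v(l)$ over $\mathcal M(z)$.*
- **Lin:** *$|\mathcal M(z)|^{-1}\sum_{l\in\mathcal M(z)}v(l)\kappa(l)^\top u(z)$, provided that $v$ almost surely sums to zero over every $\mathcal M(z)$.*

*Proof.* A softmax head can write to fresh coordinates. It is locally Lipschitz with a polynomially growing constant, so it preserves convergence in all moments.

Use the score $\Lambda\omega+\kappa^\top u$ and let $\Lambda\to\infty$. This gives Soft, and $\kappa=0$ gives Avg. For Lin, apply Soft to $\beta\kappa$ and $v/\beta$ and let $\beta\to0$. The divergent term vanishes by hypothesis. Both limits are dominated by polynomials in the norms of the registers, and a limit of available lists is available. ∎

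We call an operation *global* when $\omega=0$, so that $\mathcal M(z)=[L]$.

### D.2 Proof of Theorem 4.1

Put $m=\lceil\log_2\log_2(I+1)\rceil$ and $n=2^m$, so that $I<2^n$. Assume $r\ge2^n$.

Give the tasks distinct *addresses* in $\{+,-\}^n$ that form a set invariant under cyclic shifts. Such a set of size $I$ exists. The orbit sizes are the powers of two up to $n$, and each occurs. In increasing order, each orbit size is therefore at most one more than the sum of its predecessors. So every integer up to $2^n$ is the size of a union of orbits.

Reserve the first $n$ coordinates of each block. Let $x'$, $q'$ and $G'$ denote the data with all reserved coordinates deleted, and restrict the $P_i$ accordingly. Let $\zeta_1,\dots,\zeta_n$ be the reserved coordinates of block 1.

**Step 1: addresses for the tokens ($m+1$ layers).** Let $b_+$ and $b_-$ be the largest and smallest values of $\zeta_1$ in the context. Avg with score $\zeta_1(l)\zeta_1(z)$ and value $\zeta_1$ gives the register $b_1(z)=b_{\operatorname{sign}\zeta_1(z)}$.

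Given $b_1,\dots,b_p$, apply Avg with score $\sum_{j\le p}b_j(l)\zeta_{p+j}(z)$ and value $(b_1,\dots,b_p)$. Call the result $(b_{p+1},\dots,b_{2p})$. After $m$ doublings every token holds $b\in\mathbb R^n$. Define the *groups* as the level sets of $b$ in the context.

The new coordinates $\zeta_{p+j}$ are independent of $b_1,\dots,b_p$. So almost surely the maximizers share one value, and all entries of $b$ stay in $\{b_+,b_-\}$. Either $b_-<0<b_+$, or there is only one group. In both cases the score $b(l)^\top b(z)$ selects exactly the own group of each context token $z$.

If all $2^n$ sign patterns of $\zeta$ occur in the context, induction gives $b_j=b_{\operatorname{sign}\zeta_j}$. The groups are then indexed by $a\in\{+,-\}^n$. Let $L_a$ be their sizes, and let $S_a$ be the empirical covariance of $x'$ in group $a$.

The groups are independent of $x'$. By Fact A.1 and standard tail bounds, the following hold on an overwhelming event:
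$$
L_a=(2^{-n}+o(1))L,\qquad \|S_a-\mathrm{Id}\|=O(r^{-1/2}),\qquad \|X\|,\|Y\|=O(\sqrt L),
$$
$$
\|x_l'\|^2\ge d/2,\qquad |x_l'^\top x_{l'}'|\le d^{5/8}\ \ (l\ne l'),\qquad \|G\|=O(1).
$$
We also require that the reserved rows of $G$ have norm $o(1)$. All estimates below are made on this event.

The hypothesis of Lin will hold almost surely. In each use, $\mathcal M(z)$ is a union of groups. The value sums to zero on every group, or on the whole context when the operation is global.

**Step 2: gating (one layer).** Apply Soft with $\omega(l,z)=b_1(l)$, $v=u=x'$ and $\kappa=d^{-3/4}x'$. Attention is restricted to the $L_+$ tokens with $a_1=+$.

Such a token puts weight $1-O(Le^{-d^{1/4}/2})$ on itself. A token with $a_1=-$ uses weights $(1+O(d^{-1/8}))/L_+$. The attention matrix is thus within $o(1)$, in Frobenius norm, of the ideal one that attends to itself in the first case and uniformly in the second.

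So the new register equals $x'$ when $a_1=+$, and a common vector when $a_1=-$. The error in its context matrix has norm $o(\sqrt L)$.

**Step 3: centering and whitening (two layers).** Use Avg on the own group to subtract the group means from $x'$ and from the gated register. Call the results $x^c$ and $x^+$. Then $x^+=\mathbf 1\{a_1=+\}\,x^c$, again up to a matrix error $o(\sqrt L)$.

Lin on the own group with $v=\kappa=u=x^c$ gives $S_ax^c$. Put $\tilde x=(2\,\mathrm{Id}-S_a)x^c$. Then
$$
\frac1{L_a}\sum_{l\in a}x^c(l)\tilde x(l)^\top=\mathrm{Id}-(\mathrm{Id}-S_a)^2=\mathrm{Id}+O(1/r).\tag{D.1}
$$
From now on, $\approx$ means equality up to $O(1/r)+o(1)$.

**Step 4: doubling the projections ($m$ layers).** Let $Q_a^s$ be the sum of the $P_i$ over tasks whose addresses agree with $a$ in the first $2^s$ positions. We build registers $R^s$ that sum to zero on each group and satisfy
$$
M_a^s:=\frac1{L_a}\sum_{l\in a}R^s(l)\tilde x(l)^\top\approx Q_a^s .\tag{D.2}
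$$
Let $Q_\pm$ project onto the tasks whose address starts with $\pm$. By Step 3, the register $R^0=Q_-x^c+(Q_+-Q_-)x^+$ satisfies (D.2).

Suppose $R^s$ is built and $s<m$. Let $\theta$ be the cyclic shift $(\theta a)_j=a_{j+2^s}$. Let $B$ be the permutation matrix that moves the block with address $c$ to the block with address $\theta c$. It exists because the address set is shift invariant. The matrix $B^\top Q_{\theta a}^sB$ projects onto the tasks that agree with $a$ in positions $2^s+1,\dots,2^{s+1}$.

Apply Lin with
$$
\omega(l,z)=b(l)^\top\theta b(z),\qquad v=B^\top R^s,\qquad\kappa=\tilde x,\qquad u=BR^s .
$$
A token of group $a$ attends to group $\theta a$ and receives $R^{s+1}=B^\top M_{\theta a}^sB\,R^s$. The multiplier is constant on each group, even off the overwhelming event, so $R^{s+1}$ still sums to zero there. Moreover,
$$
M_a^{s+1}=B^\top M_{\theta a}^sB\,M_a^s\approx B^\top Q_{\theta a}^sB\,Q_a^s=Q_a^{s+1}.
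$$

Write $M_a=M_a^m$. We have shown that $M_a\approx P_i$ if $a$ is the address of task $i$, and $M_a\approx0$ if $a$ is unused. Lin on the own group, with $v=R^m$ and $\kappa=\tilde x$, lets each context token apply its $M_a$ to any vector it holds.

**Step 5: estimation and readout (five layers).** Fix a unit vector $w_i$ in each block. Let $\hat G=L^{-1}\sum_l\tilde x(l)y_l^\top$, with columns $\hat g_i$. Note that $\|\hat G\|=O(1)$.

1. Apply $M_a$ to the constant vector $w=\sum_iw_i$, and read off $\chi=(w_i^\top M_aw)_{i\le I}$. Then $\chi\approx e_i$, the $i$-th basis vector, on the group of task $i$. On unused groups $\chi\approx0$.
2. Global Lin with $v=\tilde x$, $\kappa=y$ and $u=\chi$ gives $\hat G\chi$.
3. Apply $M_a$ to obtain $\psi=M_a\hat G\chi$. Then $\psi\approx P_i\hat g_i$ on the group of task $i$, and $\psi\approx0$ on unused groups.
4. Global Avg gives $\bar\chi\approx2^{-n}\mathbf 1$.
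5. Apply global Lin with $v=\chi-\bar\chi$, $\kappa=\psi$ and $u=x'$.

The query receives $Fq'$, where
$$
F\approx2^{-n}\big(\mathrm{Id}-2^{-n}\mathbf 1\mathbf 1^\top\big)\sum_ie_i(P_i\hat g_i)^\top .
$$
The leading $I\times I$ matrix is invertible because $I<2^n$, and we let $E_{\rm out}$ invert it. Then $\hat y_i=f_i^\top q'$, where $f_i\approx P_i\hat g_i$ does not depend on $q$. The total depth is $(m+1)+1+2+m+5=2m+9$.

**Step 6: the loss.** Let $\tilde X$ be the context matrix of $\tilde x$, and let $\varepsilon_i\in\mathbb R^L$ be the noise of task $i$. The reserved coordinates contribute $o(1)$ to $\hat G$ and to the loss. Since $\tilde x$ sums to zero on each group, (D.1) gives
$$
P_i\hat g_i-g_i'\approx P_i\tilde X\varepsilon_i/L .
$$
The matrix $\tilde X$ depends only on $X$. So
$$
\sum_i\mathbb E\Big[\big\|P_i\tilde X\varepsilon_i/L\big\|^2\,\Big|\,X\Big]=\frac{\sigma^2}{L^2}\sum_aL_a\operatorname{tr}\big(S_a(2\,\mathrm{Id}-S_a)^2\big)\le\frac{\sigma^2d}{L}\big(1+O(r^{-1/2})\big).
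$$
The triangle inequality yields $\limsup_d\sqrt{\mathcal L}\le\sigma r^{-1/2}+O(1/r)$, which is (4.1). ∎

### D.3 Proof of Theorem 4.2(ii)

Here all operations are global. Center $x$ and $y$ in one layer. In a second layer form $\tilde x$ as in Step 3, with the whole context as one group. Define $\hat G$ as in Step 5.

Let $n=\lceil\log_2(I+1)\rceil$, and give the tasks distinct nonempty sets $\pi_i\subseteq[n]$. Put $Q_j=\sum_{i:j\in\pi_i}P_i$ and $R_\emptyset=y^c$. In layer $j+2$, apply Lin with $\kappa=\tilde x$, $u=Q_jx^c$ and values $(R_\pi)_{\pi\subseteq[j-1]}$. Call the results $R_{\pi\cup\{j\}}$. All of these registers are centered.

By (D.1) and induction, for nonempty $\pi$ we have $R_\pi(z)=F_\pi x^c(z)$ with $F_\pi\approx\hat G^\top\prod_{j\in\pi}Q_j$. Now
$$
P_i=\prod_{j\in\pi_i}Q_j\prod_{j\notin\pi_i}(\mathrm{Id}-Q_j)
$$
is a linear combination of nonempty products. A linear readout therefore gives $\hat y_i=f_i^\top(q-\bar x)$ with $f_i\approx P_i\hat g_i$.

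The mean $\bar x$ is independent of the centered data, so it contributes $o(1)$. Step 6 now gives (4.1). No score ever reads a label-dependent register, so the approximating networks are label-free.

For linear attention, global Lin is an ordinary head and needs no centering. The same construction applies to the uncentered data. ∎

## E Proof of Theorem 4.2(i)

**Lemma E.1.** *Let $\hat y$ be a polynomial of degree at most $D$ in $Y$, whose coefficients are functions of $(X,q)$ with all moments finite. Define $F\in\mathbb R^{I\times L}$ by $F_{il}=\partial\hat y_i/\partial Y_{il}$. Suppose that $F(\mathrm{Id}-\Pi)$ has rank at most $k$, where $\Pi$ is an orthogonal projection of rank at most $kI$ that depends only on $(X,Y)$. Then, uniformly over such predictors,*
$$
\mathcal L\ge\frac{\lambda}{1+kDr/(\phi-1)}-o(1).
$$

*Proof.* Put $u=\lambda^{-1}\mathbb E\langle\hat y,G^\top q\rangle$ and $\mu=\mathbb E[\hat y\mid X,G,q]$. Then
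$$
\mathcal L=\mathbb E\|\mu-G^\top q\|^2+\mathbb E\|\hat y-\mu\|^2 .
$$
Cauchy–Schwarz against $G^\top q$ bounds the first term below by $\lambda(1-u)^2$.

A polynomial $f$ of degree at most $D$ in $\varepsilon$ satisfies $\sigma^2\mathbb E\|\nabla f\|^2\le D\operatorname{Var}f$, by its Hermite expansion. So the second term is at least $\sigma^2\mathbb E\|F\|_F^2/D$.

Let $\Psi\in\mathbb R^{I\times L}$ have rows $q^\top P_iX$. Gaussian integration by parts in $G$ gives $ud=\mathbb E\langle F,\Psi\rangle$. The rank hypothesis implies
$$
|\langle F,\Psi\rangle|\le\|F\|_F\big(\sqrt k\,\|\Psi\|+\|\Psi\Pi\|_F\big).
$$
Given $q$, the rows of $\Psi$ are independent with laws $\mathcal N(0,\|P_iq\|^2\mathrm{Id})$. So $\mathbb E\|\Psi\|^2=(1+o(1))Ld/I$. Since $\Pi$ does not depend on $q$,
$$
\mathbb E\|\Psi\Pi\|_F^2=\mathbb E\|X\Pi\|_F^2\le kI\,\mathbb E\|X\|^2=o(Ld).
$$
Cauchy–Schwarz now gives $\mathbb E\|F\|_F^2\ge(1-o(1))\,u^2I/(kr)$. Using $I\sigma^2=\lambda(\phi-1)$, we obtain
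$$
\mathcal L\ge\lambda\Big[(1-u)^2+(1-o(1))\frac{u^2(\phi-1)}{kDr}\Big].
$$
Minimizing over $u$ proves the lemma. ∎

**Label-free networks.** Let $p_h$ be the query's attention vector at head $h$. By (B.1),
$$
\hat y=E_{\rm out}z_q^0+\sum_h\sum_{\pi<h}E_{\rm out}U_{\pi h}Z^0A_\pi p_h .
$$
The $K$ probability vectors $A_\pi p_h$ do not depend on $Y$. So $\hat y$ is affine in $Y$, and every row of $F$ lies in their span. Apply the lemma with $D=1$, $k=K$ and $\Pi=0$.

**Linear attention.** Put $S=Z^0(Z^0)^\top/L$. Every token satisfies $z^t=M_tz^0$, where $M_0=\mathrm{Id}$ and
$$
M_t=\Big(\mathrm{Id}+\sum_{h\text{ in layer }t}U_hM_{t-1}SM_{t-1}^\top W_h\Big)M_{t-1}.
$$
Thus $\hat y$ has degree at most $D=3^T-1$ in $Y$.

Because $\mathrm dS$ is symmetric, the product rule writes $\mathrm dM_t$ as a sum of $k_t$ terms of the form $A\,\mathrm dS\,B$. Here $k_0=0$ and $k_t=k_{t-1}+H_t(2k_{t-1}+1)$. Hence $k=k_T=\frac12\big(\prod_t(2H_t+1)-1\big)$.

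Substituting $L\,\mathrm dS=E_Y\,\mathrm dY(Z^0)^\top+Z^0\,\mathrm dY^\top E_Y^\top$ gives
$$
\mathrm d\hat y=\sum_{j=1}^k\big(A_j\,\mathrm dY\,w_j+A_j'\,\mathrm dY^\top w_j'\big),
$$
where the matrices $A_j'\in\mathbb R^{I\times L}$ do not depend on $q$. Each row of $F$ is a linear combination of $w_1,\dots,w_k$ and the rows of the $A_j'$. Let $\Pi$ project onto the span of those $kI$ rows. The lemma applies, and $kD\le K'$. ∎
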